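\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtau}{\partial_\tau}

\begin{document}

\title{Sharp Stroke and Speed Limits for Orbital Stabilization of the Cart-Pendulum via Immersion and Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Immersion and Invariance (I\&I) has been used to make a pendulum on a cart oscillate about the upright position, with a cart stroke that diverges as the amplitude approaches the horizontal. We determine how far this can be improved for the frictionless model with no bound on the input. An oscillation of amplitude $A\in(0,\pi)$ fits on a track of $L$ pendulum lengths if and only if $\sin A<\tanh L$ or $A>\pi/2$. For $A<\pi/2$, if the track exceeds its critical length by $\delta$, the least peak speed of the cart is $\exp((\kappa(A)^2+o(1))/\delta)$ as $\delta\to0$, with $\kappa$ explicit. The lower bounds hold for every controller. For $A<\pi/2$ we match both of them with a smooth static I\&I feedback whose orbit is exponentially stable and attracts almost every initial state. Designs in which the cart position is a function of the angle need more than twice the critical length.
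\end{abstract}

\section{Introduction}

An Immersion and Invariance (I\&I) controller \cite{ASTORT} embeds a low-order target system in the plant as an attractive invariant manifold. Ortega, Yi, Romero and Astolfi \cite{ORT} showed that an oscillating target turns this method into a tool for orbital stabilization. For the cart-pendulum they proposed two designs. The better one generates oscillations of any amplitude below $\pi/2$ about the upright position. However, the stroke of the cart diverges logarithmically as the amplitude tends to $\pi/2$, the feedback is singular at the horizontal, and the final orbit depends on the initial condition.

Our objective is to separate the limitations of this design from those of the plant. The divergence belongs to the plant. Its coefficient can be reduced by a factor of two and no more, and approaching this limit requires exponentially large cart speeds, whose exponent we compute. The other two limitations can be removed on every track longer than the critical one. Oscillations that pass the horizontal fit on arbitrarily short tracks, so every finite track has a \emph{gap} of impossible amplitudes.

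Orbital stabilization of underactuated systems is often based on virtual holonomic constraints \cite{SHI05,MAGCON}. A particular orbit is then stabilized locally by transverse linearization \cite{SHI05,SHI10} or by a dynamic deformation of the constraint \cite{MOH}. Periodic motions that admit no regular constraint are studied in \cite{SUR}. The design of \cite{ORT} was extended to other mechanical systems in \cite{ROMYI}, again with the actuated coordinate a function of the passive one. Pumping-and-damping \cite{AST} has been applied to oscillations of the pendulum in \cite{YI,BRO}, for a model that omits the cart position. Restricted travel is treated in \cite{WEI,LIN,TUR}, where the goal is the upright equilibrium or its energy level. We have not found in this literature an exact relation between amplitude and stroke, or a lower bound on the speed.

We borrow several ideas. The coordinate $y$ below comes from the normal form of \cite{OLF}. The use of odd constraints to obtain a conserved energy is from \cite{MAGCON}, and position-dependent pumping and damping is from \cite{AST}. Velocity-dependent constraints appear in \cite{GRI} and are used to regulate energy in \cite{MOR}. The loss of control authority at the horizontal is exploited in \cite{POL}.

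Section \ref{sec2} states the main result and proves the lower bounds. Section \ref{sec3} contains the matching constructions, and Section \ref{sec4} concludes. Two lemmas are proved in the appendices.

\medskip\noindent{\bf Notation.} We write $\cS=\R/2\pi\mathbb Z$. Smooth means $C^\infty$. A dot denotes the derivative in the time $t$, and a prime the derivative of a function of one variable.

\section{Problem Formulation and Main Result}\label{sec2}

We consider the cart-pendulum model of \cite[Section 3.3]{ORT}, with length and time scaled so that its two parameters equal one:
\begin{equation}\label{sys}
\ddot\theta=\sin\theta-u\cos\theta,\qquad \ddot r=u .
\end{equation}
Here $\theta$ is the angle from the upright, $r$ is the cart position in pendulum lengths, and the state is $x=(\theta,r,\dot\theta,\dot r)\in\cS\times\R^3$. Inputs are measurable and locally bounded, with no prescribed bound.

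An \emph{oscillation of amplitude} $A\in(0,\pi)$ is a periodic solution along which $\theta$ has range $[-A,A]$. Its \emph{stroke} is $\max r-\min r$, and its \emph{peak speed} is $\max|\dot r|$. For $A<\pi/2$ define
\[
\lambda(A):=\artanh(\sin A),\qquad
\kappa(A):=\int_0^{\lambda(A)}\!\!\sqrt{\tanh s}\,ds=\artanh\sqrt{\sin A}-\arctan\sqrt{\sin A}.
\]
Let $v_\star(A,\delta)$ be the infimum of the peak speeds of the oscillations of amplitude $A$ and stroke at most $\lambda(A)+\delta$.

We call a smooth feedback $u:\cS\times\R^3\to\R$ a \emph{global I\&I controller} if the four conditions of \cite{ORT} hold on the whole state space, with a two-dimensional target. As in the inertia wheel example of \cite{ORT}, the target evolves on a cylinder.
\begin{itemize}
\item[\bf A1] The target system has a nonconstant periodic solution.
\item[\bf A2] An embedding $\Pi$ of the cylinder maps target solutions to closed-loop solutions.
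\item[\bf A3] The image of $\Pi$ is the zero set of a smooth map $z:\cS\times\R^3\to\R^2$.
\item[\bf A4] Every closed-loop solution is bounded for $t\ge0$ and satisfies $z\to0$.
\end{itemize}

\begin{proposition}\label{pro1}
The system \eqref{sys} has the following properties.
\begin{itemize}
\item[\bf P1] (Stroke) Let $A\in(0,\pi)$ and $L>0$. An oscillation of amplitude $A$ and stroke at most $L$ exists if and only if
\[
\sin A<\tanh L\qquad\text{or}\qquad A>\pi/2 .
\]
In either case, some such oscillation is made locally exponentially orbitally stable by a smooth static feedback.
\item[\bf P2] (Speed) For $A\in(0,\pi/2)$,
\[
\lim_{\delta\downarrow0}\ \delta\ln v_\star(A,\delta)=\kappa(A)^2 .
\]
\item[\bf P3] (Attainment) Let $A\in(0,\pi/2)$, $\delta>0$ and $L=\lambda(A)+\delta$. There is a global I\&I controller whose closed loop has exactly one nonconstant periodic orbit. This orbit has amplitude $A$, is exponentially orbitally stable, and attracts an open set of full measure. The bound $|r|\le L/2$ holds on the orbit, and for all $t\ge0$ on every solution starting close enough to the hanging state $(\pi,0,0,0)$. Given $\iota>0$, for all sufficiently small $\delta$ the controller can be chosen so that the peak speed of the orbit is at most $\exp((\kappa(A)^2+\iota)/\delta)$.
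\end{itemize}
\end{proposition}

Wherever $\cos\theta\neq0$ we use the variables
\[
s:=\artanh(\sin\theta),\qquad y:=r+s,\qquad w:=\dot y .
\]
Since $\dot s=\dot\theta/\cos\theta$, the equations \eqref{sys} give
\begin{equation}\label{nf}
\dot w=\tan\theta+\dot s^2\sin\theta=\pm\sinh s+\dot s^2\tanh s,
\end{equation}
where $\pm$ is the sign of $\cos\theta$. The lower bounds come from a single excursion of the pendulum and do not require periodicity.

\begin{lemma}\label{lem1}
Consider a solution with $\theta(t_-)=\theta(t_+)=0$ and $0<\theta<\pi/2$ on $(t_-,t_+)$. Let $A$ be the maximum of $\theta$ on $[t_-,t_+]$, and suppose that during this time $r$ stays in an interval of length $L$. Then $L>\lambda(A)$ and, for every $B\in(0,A)$,
\begin{equation}\label{speed}
\max_{[t_-,t_+]}|\dot r|\ \ge\ 4\left(\frac1{\sqrt{\cos A}}-\frac1{\sqrt{\cos B}}\right)\exp\frac{\kappa(B)^2}{L-\lambda(A)} .
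\end{equation}
\end{lemma}

\begin{proof}
Let $\theta(t_0)=A$. Reversing time if necessary, assume that $w(t_0)\ge0$. By \eqref{nf}, $w$ is positive and increasing on $(t_0,t_+]$. Hence
\begin{equation}\label{room}
0<\int_{t_0}^{t_+}w\,dt=r(t_+)-r(t_0)-\lambda(A)\le L-\lambda(A).
\end{equation}
Choose $t_1\in(t_0,t_+)$ with $\theta(t_1)=B$. The inequality of arithmetic and geometric means gives
\[
\dot w\ge2\sqrt{\sinh s\tanh s}\;|\dot s|=4\Big|\frac{d}{dt}\sqrt{\cosh s}\Big| .
\]
As $\cosh s=1/\cos\theta$, the value $w(t_1)$ is at least the factor in front of the exponential in \eqref{speed}. By \eqref{nf}, the Cauchy--Schwarz inequality and \eqref{room},
\[
\kappa(B)^2\le\Big(\int_{t_1}^{t_+}\!\sqrt{\tanh s}\,|\dot s|\,dt\Big)^2
\le\int_{t_1}^{t_+}\frac{\dot w}{w}\,dt\int_{t_1}^{t_+}\!w\,dt
\le\big(L-\lambda(A)\big)\ln\frac{w(t_+)}{w(t_1)} .
\]
Finally $\dot s(t_+)\le0$, so $\dot r(t_+)\ge w(t_+)$.
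\end{proof}

\begin{proof}[Proof of Proposition \ref{pro1}]
An oscillation of amplitude $A<\pi/2$ contains an excursion as in Lemma \ref{lem1}. Thus $L>\lambda(A)$, that is, $\sin A<\tanh L$. The amplitude $\pi/2$ is impossible, because near a time at which $\theta=\pi/2$ we have $\ddot\theta\ge1/2$ almost everywhere, which excludes a maximum. This proves necessity in {\bf P1}. Letting $\delta\downarrow0$ and then $B\uparrow A$ in \eqref{speed} gives $\liminf\delta\ln v_\star\ge\kappa(A)^2$.

Property {\bf P3} is proved in Subsections \ref{s31}--\ref{s33}. It implies the upper bound in {\bf P2} and the rest of {\bf P1} for $A<\pi/2$. The case $A>\pi/2$ is treated in Subsection \ref{s34}.
\end{proof}

\begin{remark}\label{rem1}
The manifolds of \cite{ORT,ROMYI} impose $r=k(\theta)$ with $k$ smooth. On an oscillation of this type with $A<\pi/2$, we have $w=0$ whenever $\theta=\pm A$. Then \eqref{room} and its mirror image give $k(0)-k(A)>\lambda(A)$ and $k(-A)-k(0)>\lambda(A)$. The stroke therefore exceeds $2\lambda(A)$. The second design of \cite{ORT} has stroke $2(1+a)\lambda(A)$, with $a>0$ a free parameter. As $a\to0$ it is optimal in its class, and it misses the true limit by exactly a factor of two. On a track of one pendulum length, this class is limited in the upper half plane to about $27.5^\circ$, whereas the true limit is about $49.6^\circ$. No controller produces an amplitude between that limit and $90^\circ$.
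\end{remark}

\begin{remark}
The tip of the pendulum is at $(y-s+\tanh s,\,1/\cosh s)$, so each level set of $y$ is a tractrix. A bounded-length track bounds the cusp position $y$ at both ends of an excursion. By \eqref{nf}, gravity and the motion of the cart both accelerate the cusp towards the side on which the pendulum leans. This is why fast motions cannot beat the bound.
\end{remark}

\begin{remark}
The orbit in {\bf P3} cannot attract every state. Otherwise, by stability and compactness, the flow would carry a loop winding around $\cS$ into the set $|\theta|<\pi/2$.
\end{remark}

\section{Controller Designs}\label{sec3}

By Remark \ref{rem1}, we must give up parameterizing the manifold by $\theta$. We use $y$ instead, after extending it through the horizontal. We first build a conservative system containing the desired orbit, and then deform its manifold to make this orbit attractive.

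\subsection{Global coordinates}\label{s31}

Let $\Phi_r$ be the time-$r$ flow on $\cS$ of the vector field $\cos\theta\,\partial_\theta$, and put
\[
\eta:=\Phi_r(\theta),\qquad q:=\dot\eta,\qquad D(\eta,r):=\partial_\eta\Phi_{-r}(\eta)>0 .
\]
The flow fixes $\pm\pi/2$ and adds $r$ to $\artanh(\sin\theta)$. Thus $\eta$ and $\theta$ lie in the same half circle, and $y=\artanh(\sin\eta)$ on each open half circle. We have $\dot\theta=Dq-\dot r\cos\theta$ and $\partial_rD=D\sin\theta$. Differentiating once more, the input cancels and we obtain
\begin{equation}\label{glob}
D\dot q+(\partial_\eta D)\,q^2=\sin\theta\,\big(1-2Dq\dot r+\dot r^2\cos\theta\big),\qquad\ddot r=u .
\end{equation}
These equations are valid on the whole state space.

\subsection{A conservative oscillator with short stroke}\label{s32}

In the upper half plane we impose $s=\psi(y)$. By \eqref{nf}, the constrained motion conserves $\frac12m(y)w^2+U(y)$, where
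\begin{equation}\label{mU}
m(y):=\exp\Big(-2\int_0^y\psi'^2\tanh\psi\Big),\qquad U(y):=-\int_0^ym\sinh\psi .
\end{equation}
The cart moves according to $r=y-\psi(y)$ and $\dot r=(1-\psi')w$. The next lemma, proved in Appendix \ref{appa}, provides the function $\psi$.

\begin{lemma}\label{lem2}
Let $A\in(0,\pi/2)$ and $\iota>0$. For all sufficiently small $\delta>0$ there are a smooth odd function $\psi$ and numbers $0<y_c<y_\star<y_s$ such that:
\begin{itemize}
\item[(a)] The zeros of $\psi$ in $[0,\infty)$ are $0,y_c,y_s$, and they are simple. The function $\psi$ is affine near $y_c$, and $\psi(y)=y$ for large $y$.
\item[(b)] $U(y_\star)=1$, $\ \max_{|y|\le y_\star}|\psi(y)|=\lambda(A)$ and $\ \max_{y\in\R}|y-\psi(y)|<(\lambda(A)+\delta)/2$.
\item[(c)] $|1-\psi'|\sqrt{2(1-U)/m}\le\exp((\kappa(A)^2+\iota)/\delta)$ on $[-y_\star,y_\star]$.
\end{itemize}
\end{lemma}

It suffices to prove {\bf P3} for small $\delta$, so we fix such a $\psi$. Define $h(\eta):=y-\psi(y)$ for $|\eta|<\pi/2$, and $h:=0$ on the rest of $\cS$. This function is smooth and odd, and $\max|h|<L/2$.

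Under the constraint $r=h(\eta)$, equation \eqref{glob} becomes $\dot q=f_0(\eta)+f_2(\eta)q^2$, with $f_0$ and $f_2$ smooth, odd and periodic. Therefore
\[
M(\eta):=\exp\Big(-2\int_0^\eta f_2\Big),\qquad V(\eta):=V_0-\int_0^\eta Mf_0
\]
are functions on $\cS$, and the energy $E:=\frac12Mq^2+V$ is conserved. We choose $V_0$ so that $V>0$. In the upper half plane $E=\frac12mw^2+U+V_0$, and in the lower half plane the motion is that of a free pendulum.

Hence $V$ has six critical points, all nondegenerate. In the upper half circle it has maxima at $y=0,\pm y_s$ and minima at $y=\pm y_c$. The third minimum is at $\eta=\pi$. Put
\[
E_\star:=V_0+1,\qquad E_s:=\max V=V_0+U(y_s)>E_\star .
\]
The part of $\{E=E_\star\}$ in the upper half plane with $|y|\le y_\star$ is a periodic orbit $\Gamma_\star$. By Lemma \ref{lem2}, it has the amplitude, stroke and peak speed required in {\bf P3}.

\subsection{I\&I controller design}\label{s33}

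To treat large velocities uniformly, set
\[
q=\tan\beta,\qquad \xi:=(\eta,\beta),\qquad d\tau=\frac{dt}{\cos\beta},\qquad \zeta:=h(\eta)-r,\qquad\nu:=\dtau\zeta ,
\]
where $|\beta|<\pi/2$ and $\dtau$ is the derivative along solutions in the time $\tau$. Then $(\xi,\zeta,\nu)$ are global coordinates. Since $\dot r\cos\beta=h'\sin\beta-\nu$, equation \eqref{glob} shows that $F(\xi,\zeta,\nu):=\dot q\cos^2\beta$ extends smoothly to all real $\beta$. The preliminary feedback
\begin{equation}\label{pre}
u=(1+q^2)\big[h''\sin^2\beta+(h'-\nu\sin\beta)F-\tilde u\big]
\end{equation}
yields
\begin{equation}\label{comp}
\dtau\xi=X(\xi,\zeta,\nu):=(\sin\beta,\ F\cos\beta),\qquad\dtau\zeta=\nu,\qquad\dtau\nu=\tilde u .
\end{equation}
The compact annulus $N:=\cS\times[-\pi/2,\pi/2]$ is invariant for $\xi$. So are its two boundary circles, which represent infinite velocity.

The function $E\cos^2\beta$ is smooth and positive on $N$, and $\dtau\ln\cos\beta=-F\sin\beta$. Hence $1/E$ and $\Lambda(\xi,\zeta,\nu):=\dtau\ln E$ are smooth up to the boundary. Since $E$ is conserved when $\zeta=\nu=0$,
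\[
\Lambda=\Lambda_1(\xi)\zeta+\Lambda_2(\xi)\nu+O(\zeta^2+\nu^2).
\]
Let $\mathcal L_0$ be the derivative along $\alpha_0:=X(\cdot,0,0)$, and put
\[
C:=\Lambda_1-\mathcal L_0\Lambda_2 .
\]
Up to a total derivative, $C\zeta$ is the first-order effect of a deformation $\zeta$ on $\dtau\ln E$.

Choose small disjoint closed intervals $I_+,I_-,I_0\subset\cS$ around the minima $y=y_c$, $y=-y_c$ and $\eta=\pi$ of $V$. Let $\chi_j(\eta)\ge0$ be smooth and positive exactly on the interior of $I_j$. With a constant $\mu>0$, define
\[
\rho:=\sum_{j}\sigma_j\chi_jC,\qquad\sigma_\pm:=\frac{E_\star}{E}-1,\qquad\sigma_0:=\mu .
\]
The deformation $\zeta=\eps\rho(\xi)$ will drive $E$ towards $E_\star$ in the two upper wells and pump energy in the hanging well. Its invariance is expressed by the scalar equation
\begin{equation}\label{fbi}
\nu=\eps\,\nabla\rho(\xi)^\top X(\xi,\eps\rho(\xi),\nu).
\end{equation}
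For small $\eps>0$ and $\xi$ in a compact neighborhood of $N$, the right-hand side is a contraction of $\{|\nu|\le1\}$. It has a unique fixed point $\nu_\eps(\xi)$, which is smooth in $(\xi,\eps)$ and is $O(\eps)$ together with its gradient.

The target dynamics and the off-the-manifold coordinates are
\[
\dtau\xi=\alpha_\eps(\xi):=X(\xi,\eps\rho(\xi),\nu_\eps(\xi)),\qquad z:=\big(\zeta-\eps\rho(\xi),\ \nu-\nu_\eps(\xi)\big).
\]
In the original time the target is $\dot\xi=\alpha_\eps(\xi)/\cos\beta$, on the interior of $N$. The controller is \eqref{pre} with
\begin{equation}\label{law}
\tilde u=-z_1-z_2+\nabla\nu_\eps^\top\alpha_\eps .
\end{equation}
It is smooth on $\cS\times\R^3$. The phase portrait of the target is given by the following lemma, proved in Appendix \ref{appb}. A \emph{cyclic chain} is a finite cycle of equilibria joined by nonconstant orbits, homoclinic loops included.

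\begin{lemma}\label{lem3}
If the intervals $I_j$, then $\mu$, and then $\eps$ are chosen small enough, the field $\alpha_\eps$ has the following properties on $N$.
\begin{itemize}
\item[(a)] Its equilibria are three hyperbolic saddles and three hyperbolic sources.
\item[(b)] $\Gamma_\star$ is a hyperbolic attracting periodic orbit, on which $\rho=\nu_\eps=0$.
\item[(c)] There is no cyclic chain, and the only other periodic orbits are the boundary circles. The integral of $\Lambda(\xi,\eps\rho,\nu_\eps)$ over one period of either circle is negative.
\end{itemize}
\end{lemma}

Condition {\bf A1} follows from (b). Condition {\bf A3} holds with $\Pi(\xi):=(\xi,\eps\rho(\xi),\nu_\eps(\xi))$. From \eqref{comp}--\eqref{law},
\begin{equation}\label{zdyn}
\dtau z_1=z_2-\eps\nabla\rho^\top(X-\alpha_\eps),\qquad
\dtau z_2=-z_1-z_2-\nabla\nu_\eps^\top(X-\alpha_\eps).
\end{equation}
Since $X=\alpha_\eps$ at $z=0$, this gives {\bf A2}. It remains to prove {\bf A4} and the claims on convergence.

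\paragraph{Attractivity of the manifold.}
By \eqref{law}, $\dtau^2\zeta+\dtau\zeta+\zeta$ equals a function of $\xi$ alone, which is $O(\eps)$ on $N$. Hence, for small $\eps$, every solution exists for all $\tau\ge0$ and eventually satisfies $|(\zeta,\nu)|\le1$. In that region $X-\alpha_\eps=O(|z|)$. Thus \eqref{zdyn} is a Hurwitz linear system perturbed by $O(\eps|z|)$, and $z\to0$ exponentially when $\eps$ is small.

The same equation gives $\sup_{\tau\ge0}|\zeta|=O(\eps+|\zeta(0)|+|\nu(0)|)$. At the hanging state $\zeta=\nu=0$. Since $r=h-\zeta$ and $\max|h|<L/2$, for small $\eps$ all solutions starting near that state satisfy $|r|\le L/2$.

\paragraph{Boundedness.}
We use Thieme's Poincar\'e--Bendixson theorem \cite{THI}. Let $\omega$ be the limit set of a precompact forward solution of a planar system whose right-hand side converges, locally uniformly as time tends to infinity, to a smooth autonomous field. Suppose that this field has finitely many equilibria near $\omega$. Then $\omega$ is an equilibrium, or a union of periodic orbits and possibly centers surrounded by them, or it contains a cyclic chain.

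Embed a neighborhood of $N$ in the plane. Since $z\to0$, the theorem applies to $\xi(\tau)$, with limit field $\alpha_\eps$. The set $\omega\subset N$ is connected. By Lemma \ref{lem3} it is an equilibrium, the orbit $\Gamma_\star$, or a boundary circle. In the last case $E\to\infty$, while the increments of $\ln E$ over successive turns converge to the negative integral in Lemma \ref{lem3}(c). This is a contradiction.

Thus $\beta$ stays away from $\pm\pi/2$. It follows that $t\to\infty$ with $\tau$ and that $x$ is bounded, which proves {\bf A4}. Moreover, every solution converges to $\Pi(\Gamma_\star)$ or to one of six equilibria.

\paragraph{Almost global convergence.}
The linearization along $z=0$ is block triangular, and its $z$-block is exponentially stable. By Lemma \ref{lem3}(b), $\Pi(\Gamma_\star)$ is exponentially orbitally stable, so its domain of attraction is open. By Lemma \ref{lem3}(a), the six equilibria are hyperbolic with stable manifolds of dimension at most three. These have measure zero, and {\bf P3} is proved.

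\subsection{Oscillations beyond the horizontal}\label{s34}

Let $A\in(\pi/2,\pi)$. Below the horizontal, the two terms of \eqref{nf} have opposite signs. A short and fast displacement of the cart can therefore throw the pendulum over the top.

Fix a smooth function $R$ on $[0,\infty)$ with $R(t)=1-t^2$ near $0$, $R'<0$ on $(0,1)$ and $R=0$ on $[1,\infty)$. Start at rest with $\theta=A$ and impose $r(t)=\ell R(t/T)$, where $0<\ell\le L/2$. In the time $t/T$,
\[
\theta''=T^2\sin\theta-\ell R''\cos\theta,\qquad\theta(0)=A,\quad\theta'(0)=0 .
\]
Consider first $T=0$ in this equation, with $\ell$ so small that $\theta\in(\pi/2,\pi)$ on $[0,1]$. The function $p:=\theta'+\ell R'\cos\theta$ satisfies
\[
p'=-(\ell R'\sin\theta)\,p+(\ell R')^2\sin\theta\cos\theta,\qquad p(0)=0 .
\]
The last term is negative on $(0,1)$, so $\theta'\le p<0$ on $(0,1]$. Also $\theta''(0)=2\ell\cos A<0$.

By continuous dependence in $C^2$, for small $T>0$ we have $\dot\theta<0$ on $(0,T]$, $\theta(T)>\pi/2$ and $\dot\theta(T)<-2$. The cart then rests at $r=0$, and the free pendulum reaches $\theta=0$ at some time $t_1$ with $\dot\theta<0$ throughout. Extend $(\theta,r)$ to be odd about $t_1$ and even about $0$. The result is a smooth oscillation of period $4t_1$, amplitude $A$ and stroke $2\ell$. Its orbit is an embedded circle, as is already its projection on $(\theta,\dot\theta)$.

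If the linearization along such an orbit is controllable over one period, a smooth static feedback makes the orbit exponentially orbitally stable. This is the standard periodic linear-quadratic design for the transverse linearization; see \cite{SHI05,SHI10}.

We check controllability on the interval $[T,2t_1-T]$, where $u=0$. If it failed, the adjoint equation would have a nonzero solution annihilating the input direction. Its two components dual to the velocities would satisfy
\[
\ddot p_1=p_1\cos\theta,\qquad\ddot p_2=0,\qquad p_2=p_1\cos\theta,\qquad(p_1,p_2)\not\equiv0 .
\]
The pendulum crosses the horizontal twice in this interval. Hence the affine function $p_2$ vanishes identically, and so does $p_1$. This contradiction completes the proof of {\bf P1}.

\section{Concluding remarks}\label{sec4}

For oscillations of the cart-pendulum in the upper half plane, the stroke of the I\&I design of \cite{ORT} can be halved, and no controller does better. The last part of this gain is expensive, since a margin $\delta$ forces cart speeds that are exponential in $1/\delta$. Both limits are matched by I\&I controllers with a two-dimensional target, which also swing the pendulum up and select the amplitude.

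The construction is meant to establish sharpness. Its orbits are far from sinusoidal, as the pendulum reaches each extreme twice per period. We give no explicit value of $\eps$, on which the convergence rate depends. Two questions remain open: the least stroke under a given bound on the input, and almost global stabilization of the oscillations beyond the horizontal, for which our result is local.

\appendix

\section{Proof of Lemma \ref{lem2}}\label{appa}

Write $\lambda=\lambda(A)$ and $\kappa=\kappa(A)$. There is a strictly decreasing piecewise affine function $\Sigma$ on $[0,1]$ with $\Sigma(0)=\lambda$, $\Sigma(1)=0$ and
\[
\int_0^1\Sigma'^2\tanh\Sigma<\kappa^2+\iota/3 .
\]
Indeed, divide $[0,\lambda]$ into intervals of length $\Delta$ with right endpoints $s_i$, and cross each in a time proportional to $\sqrt{\tanh s_i}$. The integral is then at most $(\sum_i\Delta\sqrt{\tanh s_i})^2$, which tends to $\kappa^2$ as $\Delta\to0$.

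Fix $\Sigma$ and, for small $\delta$, put
\[
y_1=\frac{\lambda-\delta}2+\delta^2,\qquad y_2=y_1+\delta^2,\qquad y_c=\frac{\lambda+\delta}2-5\delta^2,\qquad y_3=y_c+2\delta^2 .
\]
Define a continuous, odd, piecewise affine function $\psi_0$ as follows.
\begin{enumerate}
\item It rises linearly from $0$ to $\lambda$ on $[0,y_1]$, and equals $\lambda$ on $[y_1,y_2]$.
\item It equals $\Sigma((y-y_2)/(y_c-y_2))$ on $[y_2,y_c]$. It keeps its last slope until it reaches $-\delta^2$, which takes a length $O(\delta^3)$.
\item It falls linearly to $-2\delta^2$ over a length $\delta^8$.
\item It equals $-2\delta^2$ up to $y_3$, that is, over a length of at least $\delta^2$.
\item It rises linearly to the point $(y_3+1,y_3+1)$, and equals $y$ from there on.
\end{enumerate}
The zeros $0$, $y_c$ and $y_s\in(y_3,y_3+1)$ are interior to affine pieces, and $|\psi_0'|\le\delta^{-6}$. On $[0,\infty)$ the function $y-\psi_0$ has its extrema at $y_1$ and $y_3$. Hence $|y-\psi_0|\le(\lambda+\delta)/2-\delta^2$.

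Let $m$ and $U$ be given by \eqref{mU} with $\psi_0$ in place of $\psi$. For small $\delta$,
\[
Z:=\int_0^{y_c}\psi_0'^2\tanh\psi_0\le\frac{\lambda^2}{y_1}+\frac{\kappa^2+\iota/3}{\delta-7\delta^2}<\frac{\kappa^2+\iota/2}{\delta}.
\]
On $[0,y_3]$ both $m$ and $U$ are smallest at $y_c$, and $m\le1$ on $[0,y_c]$. Thus $m\ge e^{-2Z}$ and $U>-\lambda\sinh\lambda$ on $[0,y_3]$. The third piece increases $\ln m$ by at least $2\delta^{-4}\tanh(\delta^2)\ge\delta^{-2}$. The fourth piece then gives, for small $\delta$,
\[
U(y_3)\ge-\lambda\sinh\lambda+2\delta^4\exp(\delta^{-2}-2Z)>1 .
\]

Let $\psi$ be the convolution of $\psi_0$ with a smooth, even, nonnegative kernel of unit mass and small support. It coincides with $\psi_0$ away from the corners. Therefore it satisfies (a), and the maximum of $|\psi|$ on $[0,y_3]$ is $\lambda$, attained in $[y_1,y_2]$. Convolution preserves the bounds on $|\psi_0'|$ and $|y-\psi_0|$.

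As the support shrinks, $m$ and $U$ converge uniformly on $[0,y_3]$ by dominated convergence. The strict bounds on $Z$ and $U$ therefore persist. In particular $U(y_\star)=1$ for some $y_\star\in(y_c,y_3)$, which proves (b). The left-hand side of (c) is at most
\[
(1+\delta^{-6})\sqrt{2+2\lambda\sinh\lambda}\;\exp\frac{\kappa^2+\iota/2}{\delta},
\]
which proves (c) for small $\delta$. \qed

\section{Proof of Lemma \ref{lem3}}\label{appb}

We call $N_j:=I_j\times[-\pi/2,\pi/2]$ a \emph{strip}. We take each $I_j$ to contain only one critical point of $V$, with $V<E_s$ on $I_j$. We also take $I_\pm$ inside $\{|y|<y_\star\}$, with $\psi$ affine on them. Let $\xi_j$ be the center of $\alpha_0$ in $N_j$, and let $d_j:=|\xi-\xi_j|$. Outside the interiors of the strips, $\alpha_\eps=\alpha_0$.

\paragraph{Step 1: the function $C$.}
In a strip we use \eqref{nf} with $s=\psi(y)+\zeta$, where $\psi(y):=y$ in $N_0$. Write $G=\pm\sinh$ and $K=\tanh$. We have $E=\frac12mw^2+V$ with $m=M\cos^2\eta$. As functions of $y$, these satisfy $m'=-2K(\psi)\psi'^2m$ and $V'=-mG(\psi)$. Hence
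\[
\dot E=mw\big[G(\psi+\zeta)-G(\psi)+K(\psi+\zeta)(\psi'w+\dot\zeta)^2-K(\psi)\psi'^2w^2\big].
\]
With $G$, $K$ and their derivatives evaluated at $\psi$, this gives
\[
\Lambda_1=\frac{mw\cos\beta}{E}\big(G'+K'\psi'^2w^2\big),\qquad\Lambda_2=\frac{2K\psi'mw^2}{E}.
\]
Along the conservative motion $\frac d{dt}(mw^2)=2mGw$. Since $\psi''=0$, we obtain
\begin{equation}\label{C}
C=\frac{mw\cos\beta}{E}\big[G'-4GK\psi'-K'\psi'^2w^2\big].
\end{equation}

In $N_0$ the bracket is negative if $I_0$ is small, because $G'(0)=-1$. In $N_\pm$ we have $\psi'=-\gamma<0$, and the bracket vanishes exactly when
\[
\gamma^2w^2=\cosh^3\psi+4\gamma\sinh^2\psi\cosh\psi .
\]
The right-hand side increases with $|\psi|$. On a level set of $E$ the left-hand side decreases with $|\psi|$, because $d(w^2)/dy=2(G+K\gamma^2w^2)$ has the sign of $\psi$. Thus $C$ has only isolated zeros along any nonconstant orbit of $\alpha_0$ in a strip. This includes the boundary circles, on which \eqref{C} has a nonzero limit. Moreover, $C=0$ on $\{\beta=0\}\cap N_j$, and $\partial_\beta C(\xi_j)\ne0$.

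\paragraph{Step 2: equilibria and an observability estimate.}
At an equilibrium of $\alpha_\eps$ we have $\beta=0$, hence $\rho=0$, and \eqref{fbi} gives $\nu_\eps=0$. It is therefore an equilibrium of $\alpha_0$. The converse follows from the uniqueness in \eqref{fbi}. The three saddles lie outside the strips, so they remain hyperbolic saddles.

Fix $T>0$ smaller than the distances between the intervals $I_j$. Since $|\dtau\eta|\le1$, no orbit travels from one strip to another in time $T$. We claim that there is $c>0$ such that, for all small $\eps\ge0$ and all orbits of $\alpha_\eps$ with $\xi(0)\in N_j$,
\begin{equation}\label{obs}
\int_{-T}^{T}\chi_jC^2\,d\tau\ge c\,d_j(\xi(0))^2 .
\end{equation}
The left-hand side is smooth in $(\xi(0),\eps)$, is nonnegative, and vanishes at $\xi(0)=\xi_j$. For $\eps=0$ its Hessian there is positive definite, since it is a positive multiple of the observability Gramian of a harmonic oscillator with velocity output. This proves \eqref{obs} on a fixed neighborhood of $\xi_j$.

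Any other orbit of $\alpha_0$ starting in $N_j$ spends an open subset of $(-T,T)$ in $\{\chi_j>0\}$. This is true even at a turning point on the edge of the strip, where the force points inward. By Step 1 the integral is then positive, and compactness proves the claim.

\paragraph{Step 3: the energy balance.}
We have $\mathcal L_0\sigma_j=0$, and both $C$ and $\alpha_0$ vanish at $\xi_j$. Hence $|\rho|+|\mathcal L_0\rho|=O(|\sigma_j|d_j)$ in $N_j$. Equation \eqref{fbi} reads $\nu_\eps=\eps\mathcal L_0\rho+\eps\,O(\eps|\rho|+|\nu_\eps|)$. Therefore
\begin{equation}\label{small}
\eps|\rho|+|\nu_\eps|+|\alpha_\eps-\alpha_0|=O(\eps|\sigma_j|d_j)\quad\text{in }N_j .
\end{equation}
Let $W:=\ln E-\eps\Lambda_2\rho$. Using $\eps\,\dtau\rho=\nu_\eps$, \eqref{small} and the boundedness of $\sigma_j$, we get
\begin{equation}\label{W}
\dtau W=\Lambda-\Lambda_2\nu_\eps-\eps\rho\,\dtau\Lambda_2=\eps\sigma_j\big[\chi_jC^2+O(\eps d_j^2)\big]\quad\text{in }N_j .
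\end{equation}
Outside the strips $W=\ln E$ is constant along orbits. Also, $\dtau\sigma_\pm=-(E_\star/E)\Lambda=O(\eps|\sigma_\pm|)$ in $N_\pm$. So $\sigma_\pm$ changes only by a factor $1+O(\eps)$ along any orbit segment of bounded duration that avoids $N_0$.

For small $\eps$ the function $W$ has a nondegenerate minimum at $\xi_j$, and $\sigma_j(\xi_j)>0$. By \eqref{obs} and \eqref{W}, the time-$2T$ map increases $W$ near $\xi_j$ by at least a positive multiple of $d_j^2$. Its linearization thus strictly increases a positive definite quadratic form. Hence $\xi_j$ is a hyperbolic source, and (a) is proved.

The curve $\Gamma_\star$ avoids $N_0$, and $\sigma_\pm=0$ on it. By \eqref{small} it is an orbit of $\alpha_\eps$ on which $\rho=\nu_\eps=0$. Use $\ln(E/E_\star)$ as a coordinate on the section $\{\eta=0,\ \beta>0\}$. By \eqref{W}, the derivative of the return map at $\Gamma_\star$ is
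\[
1-\eps\oint_{\Gamma_\star}(\chi_++\chi_-)C^2\,d\tau+O(\eps^2)\in(0,1).
\]
This proves (b).

\paragraph{Step 4: the choice of $\mu$.}
Call a passage through a strip \emph{fast} if the orbit enters with $E\in[E_s,\infty]$. The entry points of fast passages form a compact set. For $\eps=0$, and hence for small $\eps$, a fast passage crosses the strip in bounded time and satisfies
\[
c_1\le\int\chi_jC^2\,d\tau\le c_2 .
\]
The constants $c_1,c_2>0$ can be chosen from $\alpha_0$ alone, independently of $\mu$. Put $\bar\sigma:=1-E_\star/E_s>0$ and fix
\[
0<\mu<\frac{c_1\bar\sigma}{4c_2}.
\]
For small $\eps$, a fast passage through $N_0$ increases $E$, by \eqref{W}. During a fast passage through $N_\pm$ we have $\sigma_\pm\le-\bar\sigma/2$.

On a boundary circle the second equality in \eqref{W} still holds, and $\sigma_\pm=-1$. One period contains three fast passages. Hence $\oint\Lambda\,d\tau\le\eps(\mu c_2-2c_1+O(\eps))<0$.

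\paragraph{Step 5: exclusion of other cycles.}
Suppose that $\Gamma\neq\Gamma_\star$ is a periodic orbit or a cyclic chain in the interior of $N$. A chain contains no source, so $\Gamma$ spends a finite time in the strips, where a periodic orbit is traversed once. Since $W$ is continuous, $\int_\Gamma\dtau W\,d\tau=0$.

The set $\Gamma$ lies inside or outside the disk bounded by $\Gamma_\star$. Accordingly, $\sigma_+=\sigma_-$ is positive or negative on all of $\Gamma\cap(N_+\cup N_-)$. Put
\[
J_j:=\int_\Gamma|\sigma_j|\chi_jC^2\,d\tau .
\]
By \eqref{obs}, $J_j>0$ if $\Gamma$ meets $N_j$. The measure $d\tau$ on $\Gamma$ is invariant under time shifts. Averaging over shifts in $[-T,T]$ and using \eqref{obs}, we find
\[
J_j\ge\frac c{4T}\int_{\Gamma\cap N_j}|\sigma_j|d_j^2\,d\tau .
\]
Integration of \eqref{W} now gives, with constants independent of $\Gamma$,
\begin{equation}\label{bal}
0=(1+O(\eps))\,J_0\pm(1+O(\eps))\,(J_++J_-),
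\end{equation}
where the sign is positive inside $\Gamma_\star$ and negative outside.

Every nonconstant complete orbit of $\alpha_0$ passes over a minimum of $V$, so $\Gamma$ meets some strip. By \eqref{bal}, it must lie outside $\Gamma_\star$ and meet both $N_0$ and $N_+\cup N_-$.

Follow $\Gamma$ once around, starting in $N_+\cup N_-$. To reach $N_0$ it passes over, or through, one of the maxima $y=\pm y_s$ of $V$. Since $E$ is constant between strips, the passage through $N_0$ is fast. The orbit leaves with $E>E_s=\max V$, so it goes on to a fast passage through $N_+$ or $N_-$. Repeating the argument, all $n\ge1$ passages through $N_0$ are fast, and each is followed by its own fast passage through $N_\pm$. Thus
\[
J_0\le n\mu c_2<\tfrac14nc_1\bar\sigma\le\tfrac12(J_++J_-).
\]
For small $\eps$ this contradicts \eqref{bal}, and (c) is proved. \qed

\end{document}
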